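# Instance-optimal shortest-path learning with end-to-end feedback using inverse optimization

Claude

*Autonomous unpublished manuscript*

## Abstract

A learner repeatedly chooses a path in a directed acyclic graph and observes only its noisy total cost. The best achievable regret on an instance $c$ is $C(c)\log T$, where the Graves–Lai constant $C(c)$ is the value of a program with one variable and one constraint per path. We determine this constant up to universal factors and attain it in polynomial time. The constraints of the program are inverse optimization problems, and we analyze them through complementary slackness. For every graph and every cost with a unique optimal path, we prove that $\Lambda/17\le C(c)\le16\Lambda$. Here $\Lambda=\sum_e1/g(e)$, the sum runs over the edges outside a shortest-path tree, and $g(e)$ is the gap of the best path through $e$. We also give a polynomial-time algorithm with regret $O(\Lambda\log T)$ plus explicit lower-order terms. Upper bounds based on edge-additive gaps, and lower bounds based on changing one edge, can both be off by a factor proportional to the path length.

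## 1 Introduction

Many sequential decisions are evaluated only as a whole. A sender measures the delay of a route without seeing the delays of its links, and an agent may receive one score for an entire episode. With deterministic transitions, this is the online shortest-path problem with end-to-end feedback (Awerbuch & Kleinberg, 2004). It is also the basic case of reinforcement learning with trajectory feedback (Efroni et al., 2021). How much regret must a learner incur on a given instance, and can an efficient learner do that well?

For independent Gaussian arms, the answer is a sum of inverse gaps (Lai & Robbins, 1985). For structured problems it is the value of an optimization problem (Graves & Lai, 1997). Lattimore & Szepesvári (2017) showed that this value is attainable in linear bandits, and Talebi et al. (2018) derived implicit lower bounds of the same kind for routing. These programs range over all actions, and a graph can have exponentially many paths.

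When every traversed edge is observed separately, the information collected depends only on edge counts. Cuvelier et al. (2021) used this fact to solve the Graves–Lai program efficiently for paths and other structures. Their reduction is unavailable under end-to-end feedback, where the information also depends on which edges are played together.

Efficient algorithms for end-to-end feedback have therefore come with weaker guarantees. Liu & Zhao (2012) and Zhu & Modiano (2018) obtained logarithmic regret in terms of the smallest gap and a polynomial in the dimension. Maiti et al. (2025) obtained near-minimax adversarial regret. The closest work is that of Ito et al. (2025), who proved upper and lower bounds in terms of individual edge gaps. As we understand them, their upper bounds divide the gap of a path among its edges. Section 5 shows that every bound of this form can lose a factor of the path length. To our knowledge, neither the order of $C(c)$ on general instances nor an efficient algorithm attaining it was known.

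Our starting point comes from apprenticeship learning. Junca & Leiva (2025) describe the costs that make a behavior optimal through complementary slackness, and they project a prior cost onto this inverse-feasible set. When the behavior is suboptimal, they measure it by its total slack. We use the true cost as the prior and each rival path as the behavior to be explained.

**Contribution.** We write the Graves–Lai program (GL) as a family of projections ($\mathrm{IO}_{\nu,x}$) and determine its value up to universal constants (Theorem 1). The main step is the lower bound. It turns the learner's own edge counts into a Markov policy and cuts the trajectories of that policy according to their accumulated slack. Each piece yields a cost perturbation, and the correlations in the learner's design cancel on average. We then introduce Algorithm 1, which runs in polynomial time and is within a universal constant of the optimal asymptotic regret on every instance (Theorem 2). Finally, we show that observing every edge separately, at the same noise level per observation, improves the regret by at most a constant factor (Corollary 1).

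### 1.1 Notation

The indicator vector of a set of edges $F$ is $\mathbf 1_F$, and $\mathbf 1_e=\mathbf 1_{\{e\}}$. Paths are identified with their indicator vectors. The componentwise product is $x\circ y$. Logarithms are natural unless a base is shown, and $O(\cdot)$ hides only universal constants. Running times count arithmetic operations on real numbers.

## 2 Preliminaries and problem formulation

This section introduces the decision process, the feedback model and the inverse problem, and then states the question.

### 2.1 Deterministic episodic MDPs

A deterministic episodic Markov decision process (MDP) is a finite directed acyclic graph $G$ with source $s_0$ and sink $s_\infty$. The vertices other than the sink are the states. The edges $A(s)$ leaving a state $s$ are its actions. An edge $e$ goes from $e^-$ to $e^+$, and parallel edges are allowed.

Let $E$ be the edge set, $d=|E|$, and let $X\subseteq\{0,1\}^E$ be the set of source-to-sink paths. We assume that $|X|\ge2$ and that every edge lies on a path.

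A *flow* $w$ is a nonnegative combination of paths, that is, an unnormalized occupancy measure. Write $w_s=\sum_{e\in A(s)}w_e$. A nonzero flow induces the Markov policy that takes $e\in A(s)$ with probability $w_e/w_s$. Let $P_w$ be the law of the resulting path, multiplied by $w_{s_0}$. Flow conservation and induction in topological order give the usual correspondence (Puterman, 1994):
$$\int x\,dP_w(x)=w.\tag{1}$$

Fix a cost $c\in\mathbb R^E$ with a unique optimal path $x^*$. The gap of a path is $\Delta(x)=\langle c,x-x^*\rangle$, and the largest gap is $\Delta_{\max}$.

### 2.2 Learning from end-to-end feedback

The learner knows $G$ but not $c$. In episode $t$ it selects $x_t\in X$ and observes $\langle c,x_t\rangle+\eta_t$, where the $\eta_t$ are independent standard Gaussians. Its regret is
$$R_T(c)=\mathbb E\sum_{t=1}^T\Delta(x_t).$$
The learner may know $T$. It is *consistent* if $R_T(c')=o(T^a)$ for all $c'\in\mathbb R^E$ and all $a>0$.

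### 2.3 Inverse optimization for paths

For a function $u$ on the vertices with $u(s_\infty)=0$, put $(M^\top u)_e=u(e^-)-u(e^+)$. By complementary slackness, the costs for which a path $x$ is optimal form the set
$$\Theta^{\rm inv}(x)=\{c':\ \exists u,\ \ c'-M^\top u\ge0,\ \ \langle x,c'-M^\top u\rangle=0\}$$
(Ahuja & Orlin, 2001; Junca & Leiva, 2025).

Let $u^*$ be the optimal cost-to-go for $c$, and let $r=c-M^\top u^*\ge0$ be the *slack*. Summing along a path gives
$$\Delta(x)=\langle r,x\rangle.\tag{2}$$
Choose one edge of zero slack at each state. These *basic* edges form a shortest-path tree $B$ directed toward the sink. The only path made entirely of basic edges is $x^*$.

The $\ell_1$ distance from $c$ to $\Theta^{\rm inv}(x)$ equals $\Delta(x)$. Indeed, $c-r\circ x$ belongs to the set, and every member $c'$ satisfies $\langle c-c',x-x^*\rangle\ge\Delta(x)$. Thus
$$g(e)=\min\{\Delta(x):x_e=1\}$$
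is the smallest $\ell_1$ change of $c$ that explains the use of $e$. Up to normalization, it is the return gap for deterministic MDPs of Dann et al. (2021) and Tirinzoni et al. (2022). It vanishes exactly on the edges of $x^*$.

Similarly, let $g(s)$ be the smallest gap of a path through $s$. Any partial path can be completed with zero slack, so $g(s)$ is the least total slack of a route from $s_0$ to $s$. Consequently,
$$g(s_0)=g(s_\infty)=0,\qquad g(e^+)\le g(e)=g(e^-)+r_e.\tag{3}$$

### 2.4 Our problem

We seek the smallest coefficient of $\log T$ that a consistent learner can achieve, up to a factor independent of $G$ and $c$. We also seek a learner that achieves it with computation polynomial in $d$. The answer will be
$$\Lambda(c)=\sum_{e\notin B}\frac1{g(e)}.$$
By (3), this number does not depend on the choice of $B$. Two passes of dynamic programming compute it.

## 3 The inverse optimization viewpoint

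We first express the regret lower bound through projections onto inverse-feasible sets. We then evaluate it and compare it with per-edge feedback.

### 3.1 The Graves–Lai program via inverse optimization

An *allocation* $\nu$ assigns a nonnegative weight to each path $y\ne x^*$, representing about $\nu_y\log T$ plays. It defines the forms
$$Q_\nu(\xi,\xi')=\sum_y\nu_y\langle\xi,y\rangle\langle\xi',y\rangle,\qquad Q_\nu(\xi)=Q_\nu(\xi,\xi).$$
For a rival path $x$, we project $c$ onto $\Theta^{\rm inv}(x)$ in this seminorm, keeping the cost of $x^*$ fixed:
$$p_\nu(x)=\inf\{Q_\nu(c'-c):\ c'\in\Theta^{\rm inv}(x),\ \langle c'-c,x^*\rangle=0\}.\tag{$\mathrm{IO}_{\nu,x}$}$$
The Graves–Lai program asks for the cheapest allocation that keeps all these projections far from $c$:
$$C(c)=\inf\Big\{\sum_y\nu_y\Delta(y):\ p_\nu(x)\ge2\text{ for all }x\ne x^*\Big\}.\tag{GL}$$

**Lemma 1.** *An allocation $\nu$ is feasible for* (GL) *if and only if*
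$$\langle\xi,x\rangle^2\le\tfrac12\Delta(x)^2Q_\nu(\xi)\quad\text{for all }x\in X\text{ and all }\xi\text{ with }\langle\xi,x^*\rangle=0.\tag{4}$$

*Proof.* If $c'$ is feasible for ($\mathrm{IO}_{\nu,x}$), then $\xi=c'-c$ satisfies $\langle\xi,x\rangle\le-\Delta(x)$. So (4) gives $Q_\nu(\xi)\ge2$.

Conversely, let $\nu$ be feasible and suppose $b=\langle\xi,x\rangle\ne0$. Under $c'=c-\Delta(x)\xi/b$, the path $x$ ties with $x^*$, so some path other than $x^*$ is optimal. Hence $Q_\nu(c'-c)\ge2$, which is (4). ∎

**Proposition 1** (Graves & Lai, 1997; Lattimore & Szepesvári, 2017). *Every consistent learner satisfies $\liminf_{T\to\infty}R_T(c)/\log T\ge C(c)$.*

Appendix A.1 recalls the short proof.

### 3.2 The value of the program

**Theorem 1.** *For every graph and every cost with a unique optimal path,*
$$\frac{\Lambda(c)}{17}\le C(c)\le16\,\Lambda(c).$$

The upper bound is a standard optimal-design argument and appears in Appendix A.2. The lower bound must rule out every allocation, including those that use expensive paths to measure many edges at once.

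Call an edge *flat* if $r_e<g(e^-)$, and *steep* otherwise. No edge of $x^*$ is flat. Steep edges will be handled one at a time. A flat edge may have arbitrarily small slack, so flat edges must be handled in groups.

Let $x$ have edges $e_1,\dots,e_n$, and put $s_t=e_t^-$ and $s_{n+1}=s_\infty$. We group its flat steps into *blocks*, scanning from left to right. A block starting at step $a$ has *level* $h=g(s_a)>0$. A flat step $t$ joins the block of step $t-1$ if step $t-1$ is flat and that block satisfies
$$\sum_{j=a}^{t-1}r_{e_j}<h\qquad\text{and}\qquad g(s_t)>h/2.$$
Otherwise, the flat step $t$ starts a new block. Steep steps belong to no block.

For a block $I$, write $h_I$ for its level and $r(I)$ for its total slack. Let $x^I$ be the path that reaches the start of $I$ by a route of least slack, follows the edges of $I$, and then follows basic edges. By (2),
$$\Delta(x^I)=h_I+r(I).$$

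**Lemma 2.** *For every path $x$, we have $h_I\le2g(s_t)$ whenever $t\in I$, and*
$$\sum_I\frac{\Delta(x^I)^2}{h_I}\le16\,\Delta(x).$$

*Proof.* The first claim holds by construction.

Let $b$ be the last step of $I$. The slack accumulated in $I$ before step $b$ is less than $h_I$. By flatness and (3), $r_{e_b}<g(s_b)<2h_I$. Therefore $\Delta(x^I)\le4h_I$, and it suffices to prove $\sum_I\Delta(x^I)\le4\Delta(x)$.

Put $\delta_t=g(s_t)+r_{e_t}-g(s_{t+1})$. By (2) and (3), these numbers are nonnegative and sum to $\Delta(x)$. Their sum over $I$ is $\delta(I)=\Delta(x^I)-g(s_{b+1})$. Since the block ends at $b$, one of the following holds.

1. We have $r(I)\ge h_I$. Then $\Delta(x^I)\le2r(I)$.
2. We have $g(s_{b+1})\le h_I/2$, which includes the case $b=n$. Then $\Delta(x^I)\le2\delta(I)$.
3. Step $b+1$ is steep and $g(s_{b+1})>h_I/2$. Then $r_{e_{b+1}}>h_I/2$, so $\Delta(x^I)\le r(I)+2r_{e_{b+1}}$.

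Blocks are disjoint, and each steep step immediately follows at most one block. Summing gives
$$\sum_I\Delta(x^I)\le2\sum_tr_{e_t}+2\sum_t\delta_t=4\Delta(x).\qquad∎$$

*Proof of the lower bound in Theorem 1.* Let $\nu$ be feasible. Write $Q=Q_\nu$, and let $N=\sum_y\nu_yy$ be the flow of edge counts. By (2), the cost of $\nu$ is $R=\langle r,N\rangle$. A path uses at most one edge leaving each state, so
$$Q(\xi)=\sum_eN_e\xi_e^2\quad\text{whenever $\xi$ is supported on a single set }A(s).\tag{5}$$

*Step 1: steep edges.* For $e$ outside $x^*$, apply (4) to $\xi=\mathbf 1_e$ and the best path through $e$. This gives
$$N_e\ge2/g(e)^2.\tag{6}$$
A steep edge has $r_e\ge g(e)/2$, so a steep nonbasic edge has $r_eN_e\ge1/g(e)$. These edges contribute at most $R$ to $\Lambda(c)$.

Let $F(s)$ be the set of flat edges leaving $s$. It is empty if $g(s)=0$, and it contains the basic edge at $s$ otherwise. Since $g(e)\ge g(e^-)$, the flat nonbasic edges contribute at most
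$$\Gamma=\sum_{s:\,g(s)>0}\frac{|F(s)|-1}{g(s)}.$$
It remains to show that $\Gamma\le16R$.

*Step 2: local perturbations.* Put $\bar N_s=\sum_{e\in F(s)}N_e$. For $e\in F(s)$, define
$$\phi^e=\frac{\mathbf 1_e}{N_e}-\frac{\mathbf 1_{F(s)}}{\bar N_s},\qquad q_e=\frac1{N_e}-\frac1{\bar N_s}\ge0.$$
The denominators are positive by (6). Direct computation, using (5) for the value of $Q$, gives
$$\phi^e_e=Q(\phi^e)=q_e,\qquad\sum_{e\in F(s)}N_e\phi^e=0,\qquad\sum_{e\in F(s)}N_eq_e=|F(s)|-1.\tag{7}$$

*Step 3: one constraint per block.* Inequality (4) implies
$$2\langle\xi,y\rangle-Q(\xi)\le\Delta(y)\sqrt{2Q(\xi)}-Q(\xi)\le\tfrac12\Delta(y)^2\tag{8}$$
for every path $y$ and every $\xi$ orthogonal to $x^*$.

Fix a path $x$ and one of its blocks $I$, and take $\xi=\sum_{t\in I}\phi^{e_t}$. This vector is supported on flat edges, so it is orthogonal to $x^*$. For $t\in I$, the path $x^I$ leaves $s_t$ through $e_t$. Hence $\langle\xi,x^I\rangle=\sum_{t\in I}q_{e_t}$. Applying (8) with $y=x^I$ and expanding $Q(\xi)$ yields
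$$\sum_{t\in I}q_{e_t}\le\tfrac12\Delta(x^I)^2+2\sum_{j,t\in I,\ j<t}Q(\phi^{e_j},\phi^{e_t}).$$
Divide by $h_I$, sum over the blocks and apply Lemma 2:
$$\sum_{t\text{ flat}}\frac{q_{e_t}}{2g(s_t)}\le8\Delta(x)+2\sum_{t\text{ flat}}Q(\psi_t,\phi^{e_t}).\tag{9}$$
Here $\psi_t=h_I^{-1}\sum_{j\in I,\,j<t}\phi^{e_j}$, where $I$ is the block containing $t$.

*Step 4: averaging.* Integrate (9) against $P_N$, the Markov measure with the same edge counts as $\nu$. Condition on $e_1,\dots,e_{t-1}$ and on the event that step $t$ is flat. This information determines the start and the level of the block containing $t$, so it determines $\psi_t$.

Under this conditioning, $e_t$ equals $e\in F(s_t)$ with probability $N_e/\bar N_{s_t}$. By (7), $\phi^{e_t}$ has conditional mean zero. Since $Q$ is bilinear, the last sum in (9) integrates to zero.

By (1) and (7), the left side of (9) integrates to
$$\sum_{e\text{ flat}}\frac{N_eq_e}{2g(e^-)}=\frac\Gamma2.$$
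By (1) and (2), $\int\Delta\,dP_N=R$. Thus $\Gamma\le16R$, and $\Lambda(c)\le17R$. ∎

The allocation $\nu$ is never assumed to be Markov. The measure $P_N$ serves only to choose which constraints to average.

### 3.3 Connections to per-edge feedback

**Corollary 1.** *Suppose the learner instead observes every traversed edge, each with independent standard Gaussian noise. Every consistent learner still satisfies $\liminf_T R_T(c)/\log T\ge\Lambda(c)/17$.*

*Proof.* In this model, the argument of Appendix A.1 gives (4) with $Q(\xi)=\sum_eN_e\xi_e^2$, for all $\xi$ vanishing on the edges of $x^*$. The preceding proof uses only such vectors. Its only other requirements on $Q$ are bilinearity and (5), and both hold. ∎

If the noise in the total has variance $\sigma^2$, then $C(c)$ is multiplied by $\sigma^2$. Up to a universal constant, a larger noise variance is therefore the only possible cost of aggregating the observations.

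## 4 Algorithm

The allocation used for the upper bound in Theorem 1 involves optimal designs over exponentially many paths. We replace these designs by Markov policies, computed from a prior cost $\hat c$ that is refined in phases.

Let $G'$ be a subgraph that is a union of paths. Let $E'$ be its edges and $S'$ its states other than $s_0$, and put $D=|E'|-|S'|$. For a flow $w$ on $G'$ that is positive on $E'$, define the symmetric bilinear form
$$K_w(x,y)=\sum_{e\in E'}\frac{x_ey_e}{w_e}-\sum_{s\in S'}\frac{x_sy_s}{w_s}.$$
Let $k_w(x)$ be the vector with $K_w(x,y)=\langle k_w(x),y\rangle$.

The next lemma gives an unbiased estimator and its variance. Estimators that weight both edges and states in this way are due to Maiti et al. (2025) and Ito et al. (2025); see also Lancewicki & Mansour (2025).

**Lemma 3.** *For every $\xi\in\mathbb R^{E'}$ and every path $y$ of $G'$,*
$$\int K_w(x,y)\langle\xi,x\rangle\,dP_w(x)=\langle\xi,y\rangle,\qquad\int K_w(x,y)^2\,dP_w(x)=K_w(y,y).$$

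The variance $K_w(y,y)$ is additive along $y$, so dynamic programming can control it for all paths at once. Let $\hat r$ and $\hat\Delta$ be the slack and the gap of $\hat c$ within $G'$. We look for a flow that violates complementary slackness for $\hat c$ by at most $\varepsilon$ and has small variance.

**Lemma 4.** *Suppose every edge of $G'$ lies on a path with $\hat\Delta\le\varepsilon$. With $O(d\log d)$ shortest-path computations, one can find a flow $w$, positive on $E'$, such that*
$$\varepsilon w_{s_0}+\langle\hat r,w\rangle=\varepsilon,\qquad K_w(y,y)\le2D\Big(1+\frac{\hat\Delta(y)}\varepsilon\Big)\quad\text{for all paths }y\text{ of }G'.\tag{10}$$

Gap-weighted designs of this kind appear in Foster et al. (2020) and Zhu et al. (2022). Our iteration follows the classical one for optimal design (Khachiyan, 1996), with the log-determinant replaced by an explicit function of the flow.

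**Lemma 5.** *In time polynomial in $d$, one can find positive weights $\lambda_x$ on at most $d^2$ paths of $G'$ such that $\sum_x\lambda_xxx^\top=\int xx^\top dP_w$.*

In particular, $\sum_x\lambda_xx=w$, and both identities of Lemma 3 hold with $\lambda$ in place of $P_w$. The three lemmas are proved in Appendix A.3.

> **Algorithm 1: Phased exploration with relaxed complementary slackness**
>
> **Input:** the graph $G$ and the number of episodes $T$. Execution stops after $T$ episodes.
>
> Set $L=\log(2|X|T^2)$, $G'=G$, $\hat c=0$ and $\varepsilon=40\sqrt{DL}$.
>
> While $G'$ contains more than one path:
>
> 1. Compute $D$ for $G'$, then $w$ by Lemma 4 and $\lambda$ by Lemma 5.
> 2. Set $n=1600\,DL/\varepsilon^2$. Play each $x$ in the support of $\lambda$ exactly $\lceil n\lambda_x\rceil$ times, and let $\bar Y_x$ be its average observation.
> 3. Set $\hat c\leftarrow\sum_x\lambda_x\bar Y_x\,k_w(x)$ and $\varepsilon\leftarrow\varepsilon/2$.
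> 4. Delete from $G'$ every edge that lies on no path with $\hat\Delta\le\varepsilon$.
>
> Play the remaining path in all later episodes.

**Theorem 2.** *Algorithm 1 has $O(\log(dT))$ phases. Apart from playing and averaging, each takes time polynomial in $d$. For every $c\in\mathbb R^E$ with a unique optimal path,*
$$R_T(c)\le15000\,\Lambda(c)\,L+O\big(d^2(1+\Delta_{\max})\log(dL)\big).$$
*Consequently, $\limsup_{T\to\infty}R_T(c)/\log T\le\kappa\,C(c)$ for a universal constant $\kappa$.*

Since $|X|\le2^d$, we have $L\le2\log T+d+1$, so the bound hides no exponential burn-in. The algorithm needs no bound on the costs or the gaps. We have not optimized the constants.

*Proof.* Index the phases by $k\ge0$. Let $G_k$, $D_k$, $\varepsilon_k$, $\hat c_k$ and $\hat\Delta_k$ denote the values at the start of phase $k$.

*Computation.* The hypothesis of Lemma 4 holds initially because $\hat c_0=0$. It holds afterwards by Line 4, which keeps every path with $\hat\Delta\le\varepsilon$ and does not change $\hat\Delta$ on the remaining paths. Line 4 and the number $|X|$ are computed by dynamic programming.

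Every path has $K_w(y,y)\ge1/w_{s_0}$, because $w_e\le w_{e^-}$. Applying (10) to a path with $\hat\Delta_k=0$ gives $w_{s_0}\ge1/(2D_k)$. A complete phase $k$ therefore lasts at least $nw_{s_0}\ge4^k/(2D_0)$ episodes. This bounds the number of phases.

*Estimation.* Condition on the history before phase $k$. By Lemmas 3 and 5, the error $\langle\hat c_{k+1}-c,y\rangle$ is a centered Gaussian for each path $y$ of $G_k$. Its variance is
$$\sum_x\frac{\lambda_x^2K_w(x,y)^2}{\lceil n\lambda_x\rceil}\le\frac{K_w(y,y)}n\le\frac{(\varepsilon_k+\hat\Delta_k(y))^2}{800L}.$$
There are at most $T$ phases. By a union bound, with probability at least $1-1/T$, every completed phase satisfies
$$|\langle\hat c_{k+1}-c,y\rangle|\le\frac{\varepsilon_k+\hat\Delta_k(y)}{20}\quad\text{for all paths }y\text{ of }G_k.\tag{11}$$
The complementary event adds at most $\Delta_{\max}$ to the regret. Assume (11) from now on.

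*Invariants.* We claim that $x^*$ lies in $G_k$ and that $\varepsilon_k+\hat\Delta_k(y)\le\frac54(\varepsilon_k+\Delta(y))$ for all paths $y$ of $G_k$. This is clear for $k=0$.

If it holds for $k$, the error in (11) is at most $(\varepsilon_{k+1}+\Delta(y))/8$. The smallest estimated path cost is then within $\varepsilon_{k+1}/8$ of $\langle c,x^*\rangle$. Hence
$$\tfrac78\Delta(y)-\tfrac14\varepsilon_{k+1}\le\hat\Delta_{k+1}(y)\le\tfrac98\Delta(y)+\tfrac14\varepsilon_{k+1}.$$
The right inequality shows that $x^*$ survives Line 4 and proves the claim for $k+1$. The left inequality shows that, for $k\ge1$, all paths $y$ and edges $e$ of $G_k$ satisfy
$$\Delta(y)\le\tfrac87\big(\varepsilon_k+\hat\Delta_k(y)\big),\qquad g(e)\le2\varepsilon_k.\tag{12}$$

*Regret.* Phase $0$ has $n=1$ and costs at most $(d^2+1)\Delta_{\max}$.

For $k\ge1$, let $m_k$ be the number of nonbasic edges in $G_k$. Each state has at most one basic edge, so $D_k\le m_k+1$. Since $G_k$ contains a path other than $x^*$, we have $m_k\ge1$, and thus $D_k\le2m_k$.

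By (10) and (12), $\sum_x\lambda_x\Delta(x)\le\frac87\varepsilon_k$. Moreover, every path of $G_k$ has gap at most $2d\varepsilon_k$, because $r_e\le g(e)$. The regret of phase $k$, complete or not, is therefore at most
$$\frac87\cdot3200\,\frac{m_kL}{\varepsilon_k}+d^2\min\{\Delta_{\max},2d\varepsilon_k\}.$$
By (12),
$$\sum_{k\ge1}\frac{m_k}{\varepsilon_k}\le\sum_{e\notin B}\ \sum_{k:\,\varepsilon_k\ge g(e)/2}\frac1{\varepsilon_k}\le4\Lambda(c).$$
The first terms thus sum to at most $15000\Lambda(c)L$. The second terms sum to at most $d^2(\Delta_{\max}\log_2(2d\varepsilon_0)+2)$. After the loop, only $x^*$ is played.

This proves the finite-time bound. The asymptotic claim follows from Theorem 1. ∎

## 5 Examples

We consider two instances analytically. The first separates our bounds from earlier kinds of bounds. The second shows that Theorem 1 depends on the path structure.

### 5.1 A long detour

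Join $s_0$ to the sink by an edge of cost $0$, and to a state $v_1$ by an edge of cost $\varepsilon$. For $i=1,\dots,H$, join $v_i$ to $v_{i+1}$ by two edges of costs $0$ and $\varepsilon/H$, where $v_{H+1}$ is the sink. Then
$$\Lambda(c)=\frac1\varepsilon\Big(1+\frac{H^2}{H+1}\Big),\qquad C(c)=\Theta(H/\varepsilon).$$

Consider any edge gaps $\gamma\ge0$ with $\langle\gamma,x\rangle\le\Delta(x)$ for all paths. Examples are the action-value gaps $r_e$, and the gaps $g(e)$ divided by the maximum path length. Any choice of one edge per stage lies on a path of gap at most $2\varepsilon$. By Cauchy–Schwarz, these edges have $\sum_e1/\gamma_e\ge H^2/(2\varepsilon)$. Upper bounds of this form are too large by a factor $\Omega(H)$.

In the other direction, put weight $2/\varepsilon^2$ on the cheapest detour and on the most expensive one. This satisfies all the single-edge constraints (6) at cost $6/\varepsilon$. Lower bounds that change one edge at a time are therefore too small by a factor $\Omega(H)$.

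Finally, add a source-to-sink edge of cost $\varepsilon/H$. The constant $C(c)$ remains $\Theta(H/\varepsilon)$, while the dimension divided by the smallest gap becomes $\Theta(H^2/\varepsilon)$.

### 5.2 General binary actions

For paths, $m$ linearly independent differences $x-x^*$ with gaps at most $\varepsilon$ force $C(c)\ge m/(17\varepsilon)$. This follows from Theorem 1 and the dimension count in Appendix A.2. It fails for general binary action sets.

Let $m$ be a power of $4$. Let $z_1,\dots,z_m$ be the rows of a Hadamard matrix with all row sums equal to $\sqrt m$. A Kronecker power of the $4\times4$ matrix $\mathbf 1\mathbf 1^\top-2I$ has this property. Use coordinates $0,\dots,m$, and take as actions the zero vector, the unit vectors $1,\dots,m$, and the vectors
$$x_j^\pm=\big(1,\ (\mathbf 1\pm z_j)/2\big).$$
Set $c_i=\varepsilon$ for $i\ge1$ and $c_0=(3\sqrt m-m)\varepsilon/2$. The unit vectors have gap $\varepsilon$. The actions $x_j^-$ and $x_j^+$ have gaps $\sqrt m\,\varepsilon$ and $2\sqrt m\,\varepsilon$.

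Put weight $4/(m\varepsilon^2)$ on every $x_j^\pm$. Condition (4) is immediate for these actions. It also holds for the unit vectors, because
$$\sum_{j,\pm}\langle\xi,x_j^\pm\rangle^2\ge\frac12\sum_j\langle\xi,x_j^+-x_j^-\rangle^2=\frac m2\sum_{i\ge1}\xi_i^2.$$
Thus $C(c)\le12\sqrt m/\varepsilon$. Here expensive but informative actions save a polynomial factor. For paths, they save at most a constant.

## 6 Conclusion

The optimal asymptotic regret of shortest-path learning with end-to-end feedback has a Lai–Robbins form, up to universal constants. It has one term for each edge outside a shortest-path tree, and that term is the reciprocal of the cost change needed to make the edge optimal. Markov policies that approximately satisfy complementary slackness attain this rate in polynomial time.

The results assume deterministic transitions and a unique optimal path, and they leave a constant factor undetermined. We do not know whether the exact constant can be attained in polynomial time. Stochastic transitions and instance-optimal identification of the best path are also outside this analysis.

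## A Appendix: Remaining proofs

### A.1 Change of measure

*Proof of Proposition 1.* Assume the lower limit is finite, and let $n_y$ count the plays of $y$. Pass to a subsequence that attains the lower limit and on which $\mathbb E_c[n_y]/\log T\to\nu_y$ for every $y\ne x^*$. The lower limit then equals $\sum_y\nu_y\Delta(y)$, so it suffices to verify (4).

Take $\xi$ orthogonal to $x^*$, a path $x$ with $b=\langle\xi,x\rangle\ne0$, and $\theta>1$. The path $x^*$ is suboptimal for $c'=c-\theta\Delta(x)\xi/b$. The divergence between the laws of the history under $c$ and $c'$ is
$$\mathrm{KL}=\frac{\theta^2\Delta(x)^2}{2b^2}\sum_{y\ne x^*}\mathbb E_c[n_y]\,\langle\xi,y\rangle^2.$$

Let $\mathcal E=\{n_{x^*}\ge T/2\}$. Consistency and Markov's inequality give $\Pr_c(\mathcal E^{\rm c})+\Pr_{c'}(\mathcal E)\le T^{-1+o(1)}$. By the Bretagnolle–Huber inequality, this sum is at least $\frac12e^{-\mathrm{KL}}$. Hence $\mathrm{KL}\ge(1-o(1))\log T$. Divide by $\log T$, pass to the limit and let $\theta\downarrow1$ to obtain (4). ∎

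### A.2 The upper bound in Theorem 1

For $\varepsilon>0$, put
$$Z_\varepsilon=\{x-x^*:0<\Delta(x)\le\varepsilon\},\qquad m(\varepsilon)=|\{e\notin B:g(e)\le\varepsilon\}|.$$
Every vector in the span of $Z_\varepsilon$ has zero net flow at each vertex. Since $B$ is a tree, such a vector is determined by its nonbasic coordinates. These coordinates vanish when $g(e)>\varepsilon$. The span therefore has dimension at most $m(\varepsilon)$.

We use the theorem of Kiefer & Wolfowitz (1960) in the following form. If a nonempty finite set $Z$ spans a space of dimension at most $m$, then some distribution $\lambda$ on $Z$ satisfies
$$\langle\xi,z\rangle^2\le m\sum_{z'\in Z}\lambda_{z'}\langle\xi,z'\rangle^2\quad\text{for all }z\in Z\text{ and all }\xi.$$

Let $\lambda^{(j)}$ be this distribution for $Z_{2^j}$, viewed as a distribution on paths. Omitting the empty sets, define
$$\nu=\sum_{j\in\mathbb Z}8\,m(2^j)\,4^{-j}\,\lambda^{(j)}.$$
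Suppose that $2^{j-1}<\Delta(x)\le2^j$ and $\langle\xi,x^*\rangle=0$. Then
$$\tfrac12\Delta(x)^2Q_\nu(\xi)\ge m(2^j)\sum_y\lambda^{(j)}_y\langle\xi,y\rangle^2\ge\langle\xi,x\rangle^2.$$
By Lemma 1, $\nu$ is feasible. Its cost is at most
$$8\sum_jm(2^j)2^{-j}=8\sum_{e\notin B}\ \sum_{j:\,2^j\ge g(e)}2^{-j}\le16\Lambda(c).\qquad∎$$

### A.3 Markov designs

*Proof of Lemma 3.* Since $x_{s_0}=y_{s_0}=1$ for paths,
$$K_w(x,y)=\frac1{w_{s_0}}+\sum_{e:\,y_e=1}\Big(\frac{x_e}{w_e}-\frac{x_{e^-}}{w_{e^-}}\Big).$$
Under the policy induced by $w$, let $v(s)$ be the expected $\xi$-cost from $s$ to the sink. Let $f(s)$ be the expected $\xi$-cost incurred before $s$, conditional on visiting $s$. For $e\in A(s)$, the Markov property and (1) give
$$\int\frac{x_e}{w_e}\langle\xi,x\rangle\,dP_w=f(s)+\xi_e+v(e^+),\qquad\int\frac{x_s}{w_s}\langle\xi,x\rangle\,dP_w=f(s)+v(s).$$
The differences telescope along $y$ to $\langle\xi,y\rangle-v(s_0)$, and the constant term of $K_w$ contributes $v(s_0)$. This proves the first identity. Taking $\xi=k_w(y)$ gives the second. ∎

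*Proof of Lemma 4.* Let $\beta(w)=w_{s_0}+\langle\hat r,w\rangle/\varepsilon$. This function is linear and equals $1+\hat\Delta(y)/\varepsilon$ on a path $y$.

For each $e\in E'$, choose a path $y^e$ through $e$ with $\beta(y^e)\le2$. Start from the average of the vectors $y^e/\beta(y^e)$. This flow has $\beta(w)=1$ and $w_e\ge1/(2d)$ for every $e\in E'$.

While some path $y$ has $K_w(y,y)>2D\beta(y)$, update
$$w\leftarrow\frac D{D+1}(w+\tau y),\qquad\tau=\frac1{D\beta(y)}.$$
Both sides of the test are additive along $y$, so one shortest-path computation in the acyclic graph performs it. The update preserves positivity and the equality $\beta(w)=1$. Thus (10) holds at termination.

To bound the number of updates, define
$$\Phi(w)=\sum_{e\in E'}\log w_e-\sum_{s\in S'}\log w_s.$$
We have $w_e\le w_{e^-}\le1$, and every state has an outgoing edge. Hence $\Phi\le0$ throughout, and initially $\Phi\ge-d\log(2d)$.

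Let $y$ have edges $e_1,\dots,e_n$. Put $a_t=\tau/w_{e_t}$, and for $t\ge2$ put $b_t=\tau/w_{e_t^-}$. Flow conservation gives $b_t\le\min\{a_{t-1},a_t\}$. Define
$$\sigma_t=a_1+\sum_{j=2}^t(a_j-b_j).$$
By induction $\sigma_t\ge a_t$, and so $\sigma_{t-1}\ge b_t$. Therefore
$$\frac{1+a_t}{1+b_t}=1+\frac{a_t-b_t}{1+b_t}\ge1+\frac{a_t-b_t}{1+\sigma_{t-1}}=\frac{1+\sigma_t}{1+\sigma_{t-1}}.$$
Multiplying these inequalities gives
$$e^{\Phi(w+\tau y)-\Phi(w)}=(1+a_1)\prod_{t=2}^n\frac{1+a_t}{1+b_t}\ge1+\sigma_n=1+\tau K_w(y,y)>3.$$
The rescaling lowers $\Phi$ by $D\log(1+1/D)\le1$. Each update thus raises $\Phi$ by more than $\log3-1>0.09$, and there are $O(d\log d)$ updates. ∎

*Proof of Lemma 5.* For a partial path $p$ starting at $s_0$, let $W(p)$ be the expectation of $xx^\top$ when $p$ is completed by the policy induced by $w$. Dynamic programming computes this matrix.

Maintain a weighted list of partial paths with $\sum_p\lambda_pW(p)=\int xx^\top dP_w$. Start with the empty path, with weight $w_{s_0}$. In each round, replace every unfinished path by its one-edge extensions, dividing its weight according to the policy. This preserves the sum.

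The matrices $W(p)$ lie in a space of dimension at most $d^2$. While the list has more than $d^2$ entries, find a linear dependence among them by Gaussian elimination. Move the weights along this dependence until one becomes zero, and delete that entry. This also preserves the sum and keeps the weights nonnegative.

The list never has more than $d^3$ entries, and after at most $d$ rounds all its paths are complete. ∎
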